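# The Complexity of Reconstructing a Graph from Path Traces

Claude

*Autonomous unpublished manuscript*

*Abstract*—A trace is the unordered set of vertices on a path. This paper asks how hard it is to find a graph from the complete list of its traces of size $k$. For $k=3$ the problem is known to reduce to 2-SAT. We give a polynomial-time algorithm for $k=4$, with no assumption on the graph, and prove that the problem is NP-hard for every fixed $k\ge5$. For every fixed $k\ge6$, deciding whether a graph is determined by its traces is coNP-complete, and unless NP = RP, no polynomial-time algorithm recovers all the graphs that are so determined. The hardness results also hold when all connected $k$-sets are observed instead. This answers a question of Bastide et al. and, for $k\ge5$, confirms a suspicion of Kluk, La, and Piecyk.

## I. INTRODUCTION

Measurements of a network often reveal which nodes carried a signal but not the order in which they carried it [1]. Gripon and Rabbat [2] isolated a noiseless version of the resulting inference problem: given the vertex set, or trace, of every $k$-vertex path, recover the graph. Their greedy algorithm runs in polynomial time for fixed $k$, and they characterized when it succeeds for $k=3$. Its output has a path for every observed trace, but it may also have traces that were not observed.

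Can an efficient algorithm always return a graph with exactly the observed traces? Can it at least do so when only one such graph exists? Assuming P ≠ NP, we show that the first answer is yes precisely when $k\le4$. Assuming NP ≠ RP, the second answer is no for every $k\ge6$. Thus the data can be complete, noiseless and sufficient to identify the network, while recovery remains intractable.

The closest earlier work concerns the $k$-sets that induce connected subgraphs, which coincide with traces when $k=3$. Bastide et al. [3] solved that case using 2-SAT, and Qi [4] characterized the graphs determined by their connected triples. The authors of [3] asked whether uniqueness can be decided in polynomial time for larger $k$. Kluk, La, and Piecyk [5] gave algorithms for triangle-free and bounded-degree graphs. They proved NP-hardness when the status of only some $k$-sets is given, and suspected that hardness persists with complete data for $k\ge4$. Our reductions use complete data and apply to their model too. Reconstruction from the vertex sets of *induced* copies of a fixed graph is a different problem. It is polynomial for the four-vertex path [6] and NP-complete for almost all fixed graphs [7].

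Section II fixes notation and states the problem. Section III presents the algorithm for $k=4$. Sections IV and V prove hardness for $k=5$ and $k\ge6$, respectively, and Section VI lists what remains open.

## II. REALIZING A SET OF PATH TRACES

Graphs are simple and undirected, on a labelled vertex set $V$. Throughout, $F$ denotes the complement of $G$. Open and closed neighborhoods are written $N(v)$ and $N[v]$, and a *claw* is a copy of $K_{1,3}$. A set $S$ is a *trace* of $G$ if $G[S]$ has a spanning path. Let $\mathcal T_k(G)$ be the family of traces of size $k$, and let $\mathcal S_k(G)$ be the family of $k$-sets $S$ with $G[S]$ connected. Note that $G[S]$ is disconnected exactly when $F[S]$ has a spanning complete bipartite subgraph.

### A. Problem Statement

We say that $G$ *realizes* $\mathcal T$ if $\mathcal T_k(G)=\mathcal T$. It is *determined* by its traces if no other graph on $V$ realizes $\mathcal T_k(G)$. The integer $k$ is always fixed, so a proposed realization can be checked in polynomial time.

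*Problem:* Given $V$ and a family $\mathcal T$ of $k$-subsets of $V$, find a realization of $\mathcal T$ or report that none exists.

For example, let $\mathcal T$ contain every $k$-set except $S$. We can take $F$ to be a star spanning $S$, and the data do not reveal its center. The complexity of the problem depends on how such choices interact when the missing sets overlap.

The following lemma, proved by Pósa's rotation argument [8], will be used to certify traces. Let $t(e)$ be the number of triangles of $F$ containing the edge $e$. The *weight* of a triangle of $F$ is the sum of $t(e)$ over its three edges.

**Lemma 1.** *If every triangle of $F$ has weight less than $k-2$, then $\mathcal T_k(G)=\mathcal S_k(G)$.*

*Proof:* Suppose that $|S|=k$ and $H=G[S]$ is connected but has no spanning path. Take a longest path $v_1\cdots v_m$ in $H$ and a vertex $u\in S$ outside it. Then $m\ge3$, and the vertices of the path span no cycle, since connectivity would give a longer path. Hence $uv_1v_m$ is a triangle of $F$.

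Every $H$-neighbor of $v_m$ is some $v_i$. It gives another longest path $v_1\cdots v_iv_m\cdots v_{i+1}$, and so a triangle $uv_1v_{i+1}$ of $F$. Thus $\deg_Hv_m\le t(uv_1)$, and symmetrically $\deg_Hv_1\le t(uv_m)$. Since $t(v_1v_m)\ge k-2-\deg_Hv_1-\deg_Hv_m$, the triangle $uv_1v_m$ has weight at least $k-2$. ∎

## III. RECONSTRUCTION ALGORITHM WHEN $k=4$

In this section all traces have size four. The algorithm generates polynomially many candidates and checks each one, so we may assume that a realization exists. Vertices in no trace can be left isolated, and the components of the hypergraph $\mathcal T$ can be realized separately. We therefore assume that $\mathcal T$ is connected and covers $V$. Every realization is then connected.

### A. Preliminaries

We use three elementary facts.

- No trace contains three independent vertices of $G$.
- A connected graph with no trace is a star (possibly a single vertex) or a triangle.
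- A vertex $u$ outside a trace $T$ has a neighbor in $T$ if and only if $T\cup\{u\}$ contains a trace through $u$. Indeed, each vertex of a four-vertex path is an end of a three-vertex subpath.

**Definition 1.** A vertex $v$ is *remote* if some trace is disjoint from $N_G[v]$.

By the third fact, remoteness can be read from $\mathcal T$. The next argument is similar to ones used for connected sets in [3], [5].

**Lemma 2.** *The neighborhood of a remote vertex can be computed from $\mathcal T$ in polynomial time.*

*Proof:* Let $C$ be the union of the traces disjoint from $N_G[v]$, and let $D$ be the set of vertices outside $C$ with a neighbor in $C$. The third fact shows that both sets are computable and that $D\subseteq N_G(v)$. By connectivity there is an edge $wt$ with $w\in D$ and $t\in C$.

Let $u\notin C\cup D\cup\{v\}$. If $uv\in G$, then $uvwt$ is a path. Otherwise $u$, $v$ and any vertex of $C$ are independent. So $uv\in G$ exactly when some trace contains $u$, $v$ and a vertex of $C$. ∎

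Call two leaves *twins* if they have the same neighbor. For the rest of the section, fix a realization $G$ with as many pairs of twin leaves as possible.

**Lemma 3.** *For each vertex $v$, a list of sets that includes $N_G(v)$ can be computed in polynomial time.*

*Proof:* Partition $V$ into *classes* according to the family $\{T\setminus\{u\}:u\in T\in\mathcal T\}$ associated with each vertex $u$. No trace contains two members of a class. Twin leaves belong to the same class.

We claim that if $\ell$ is a leaf with neighbor $y$, then the class $Y$ of $\ell$ is exactly the set of leaves at $y$. We have $y\notin Y$, since $y$ and $\ell$ share a trace. Form $G'$ by making every vertex of $Y$ a leaf at $y$. Traces disjoint from $Y$ are unchanged, and each vertex of $Y$ forms traces with the same triples as $\ell$ did. Hence $G'$ is a realization, and is connected. Twin leaves of $G$ outside $Y$ remain twin leaves in $G'$, because they would be isolated if their neighbor were in $Y$. The choice of $G$ now proves the claim.

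By Lemma 2 we may assume that $v$ is not remote, so the components of $G-N_G[v]$ are stars and triangles. Put $V\setminus\{v\}$ on the list. If this is not $N_G(v)$, there is an induced path $vxy$. Writing $Y_y=N_G(y)\setminus N_G[v]$, we have

$$N_G(v)=\big(\{x\}\cup\{u:\{u,v,x,y\}\in\mathcal T\}\big)\setminus Y_y. \tag{1}$$

Indeed, each neighbor $u\ne x$ of $v$ gives a path $uvxy$, while a vertex adjacent to neither $v$ nor $y$ shares no trace with both.

Suppose that $|Y_y|\ge3$ for every $y$ at distance two from $v$. Each such $y$ is then the center of a star component, and the leaves of that star are not at distance two from $v$. So $Y_y$ is the set of leaves of $G$ at $y$, which is a class. It therefore suffices to list (1) for all $x,y$, with $Y_y$ replaced by each class and by each set of at most two vertices. ∎

### B. Graphs with Large Diameter or a Leaf

**Lemma 4.** *If $G$ has diameter at least three or has a leaf, then a list of graphs that includes $G$ can be computed in polynomial time.*

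*Proof:* Suppose that the diameter is at least three. Guess a shortest path $D=d_1d_2d_3d_4$ and, using Lemma 3, the neighborhoods of its vertices. For $y,z\notin D$, let $D'$ be the set of vertices of $D$ adjacent to $y$ or $z$.

- If $D'$ is empty, then $y$ is remote and Lemma 2 decides whether $yz\in G$.
- If $\emptyset\ne D'\ne D$, take adjacent $d\in D'$ and $d'\in D\setminus D'$. Then $yz\in G$ exactly when $\{y,z,d,d'\}\in\mathcal T$.
- If $D'=D$, then $yz\in G$ exactly when $\{d_1,y,z,d_4\}\in\mathcal T$, because $d_1$ and $d_4$ have no common neighbor.

If the diameter is at most two, guess a leaf $\ell$ and its neighbor $w$. Then $w$ is adjacent to all other vertices, and any remaining pair $yz$ is an edge exactly when $\{\ell,w,y,z\}\in\mathcal T$. ∎

### C. The Remaining Graphs

Now suppose that $G$ has diameter at most two and no leaf. Then every triple spanning an edge of $G$ lies in a trace. If $ab$ is the only edge of $\{a,b,c\}$, add a common neighbor of $b$ and $c$. If the triple induces a path, add another neighbor of one end. If it induces a triangle, use connectivity. Consequently, the triangles of $F$ are exactly the triples that lie in no trace, and they are known.

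*From here to the end of the paper, adjacency, degrees and neighborhoods refer to $F$ unless another graph is named.*

The four-vertex path is self-complementary. So a 4-set fails to be a trace exactly when it contains a triangle, a claw or a 4-cycle of $F$.

**Definition 2.** Let $\Delta$ be the graph formed by the edges of $F$ that lie in triangles, and call the other edges of $F$ *loose*. A *biclique* is a 4-set that induces a claw or a 4-cycle. Let $K$ consist of the remote vertices and the vertices with two $\Delta$-neighbors that are not adjacent in $\Delta$.

The bicliques are the triangle-free 4-sets outside $\mathcal T$. Thus $\Delta$, $K$ and the bicliques are known, although the edges inside a biclique may not be.

**Lemma 5.** *The neighborhoods of all vertices of $K$ can be computed in polynomial time. A vertex $v\notin K$ has at most three loose edges, and at most one if it lies in a triangle. A biclique has at most one $\Delta$-edge at such a vertex $v$, and none if it is a claw centered at $v$.*

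*Proof:* Let $v$ be a non-remote vertex with a loose edge $vu$. Any three other neighbors of $v$ form a triangle, since otherwise they form, together with $u$, a trace inside $N(v)$. So if $v$ is in no triangle, its degree is at most three. If $v$ is in a triangle, then $N(v)\setminus\{u\}$ is a clique of size at least two, and $vu$ is its only loose edge.

In both cases $v\notin K$. Hence non-remote vertices of $K$ have no loose edges, and Lemma 2 handles the remote ones. For the last assertion, the $\Delta$-neighbors of a vertex $v\notin K$ are pairwise adjacent, so a biclique contains at most one of them. A claw centered at $v$ therefore has two loose edges, and then $v$ is in no triangle. ∎

**Definition 3.** Two bicliques are *linked* if they share two vertices that are not adjacent in $\Delta$. A *cluster* is a connected component under this relation. A cluster is *free* if its bicliques avoid $K$.

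**Lemma 6.** *Given the neighborhood of one vertex in a biclique of a cluster, $F[S]$ can be computed in polynomial time for every biclique $S$ of that cluster.*

*Proof:* Call a vertex *solved* once its neighborhood is known. Initially the given vertex and the vertices of $K$ are solved. Apply the following rules exhaustively.

1) If $v$ is solved, compute $F[S]$ for every biclique $S$ containing either $v$ or two nonadjacent neighbors $p,q$ of $v$.
2) Declare a vertex outside $K$ solved when three loose edges at it have been found, or one if it lies in a triangle.

Rule 2 is justified by Lemma 5. In Rule 1, if $v\in S$, then $N(v)$ determines the two sides of $S$. Otherwise, the side opposite $p,q$ consists of their common neighbors in $S$. A vertex $z\in N(v)$ is a common neighbor exactly when $vpz$ and $vqz$ are triangles. A vertex $z\notin N[v]$ is one exactly when $\{v,p,q,z\}$ is a biclique.

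It suffices to show that if $S$ contains a solved vertex $v$, then any biclique $S'\ne S$ linked to $S$ eventually contains one too. We may assume that $S'$ avoids $K$.

First suppose that $S$ and $S'$ share a loose edge $xy$. Both lie in $N[x]\cup N[y]$, so one end, say $x$, has degree at least three. If $x$ is in a triangle, finding $xy$ solves it. Otherwise $N[x]$ is a biclique, and computing it solves $x$. If $x$ has at least two neighbors in $S$, then $v$ either lies in $N[x]$ or is adjacent to those neighbors, so Rule 1 computes this biclique. If $x$ has only one, then $S$ is a claw centered at $y$, and Rule 2 solves $y$.

Otherwise $S$ and $S'$ share nonadjacent vertices $x,y$. Choose common neighbors $s\in S$ and $s'\in S'$ of $x$ and $y$. By Lemma 5, one of $s'x,s'y$ is loose. Hence $s\neq s'$ and $ss'\notin F$, so $S''=\{x,s,y,s'\}$ is a biclique sharing a loose edge with $S'$. Either $s\in K$, or $S''$ also shares a loose edge with $S$. The previous case now gives a solved vertex in $S''$, and then in $S'$. ∎

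We can therefore compute the graph $F_0\subseteq F$ consisting of $\Delta$ and all edges in bicliques of non-free clusters. For a free cluster $\mathcal C$, let $L_{\mathcal C}$ be the set of loose edges in its bicliques. Guessing the at most three loose edges at one vertex gives a polynomial list of candidates that includes $L_{\mathcal C}$. We next show that candidates for different clusters can be chosen independently.

A *gate* of $\mathcal C$ is a vertex of $\mathcal C$ that also lies in another free cluster or on a loose edge of $F_0$. By Lemma 5, every vertex of a free cluster has a loose edge in that cluster. Different clusters share no loose edge. So a gate $v$ has a loose edge in $L_{\mathcal C}$ and another outside it, and hence lies in no triangle. If it had degree three, the biclique $N[v]$ would belong to $\mathcal C$ and all three edges would be in $L_{\mathcal C}$. Thus *every gate has degree two and lies in no triangle*.

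**Definition 4.** Let $X$ be a set of pairs outside $\Delta$, each contained in a biclique of the free cluster $\mathcal C$. It is *admissible* for $\mathcal C$ if:

i) $\Delta\cup X$ induces a claw or a 4-cycle on every biclique of $\mathcal C$;

ii) each gate, and each vertex in a triangle of $F$, lies in at most one pair of $X$;

iii) every member of $\mathcal T$ is a trace of the complement of $F_0\cup X$.

Admissibility can be tested in polynomial time, and $L_{\mathcal C}$ is admissible.

**Lemma 7.** *Let $F'$ be the union of $F_0$ and one admissible set for each free cluster. Then the complement of $F'$ realizes $\mathcal T$.*

*Proof:* Every 4-set outside $\mathcal T$ contains a triangle, claw or 4-cycle of $F'$. By iii) and $F_0\subseteq F$, it remains to show that no triangle, claw or 4-cycle $J$ of $F'$ uses pairs from the sets $X,X'$ chosen for two different clusters $\mathcal C,\mathcal C'$.

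We begin with an observation. Suppose that $S\in\mathcal C$ induces a claw centered at $c$ in $\Delta\cup X$. As $c\notin K$, at least two edges of the claw lie in $X$. By ii), $c$ is neither a gate nor in a triangle of $F$. Therefore

$$c\text{ lies on no edge of }F_0,\quad\text{and}\quad N_{F'}[c]=S. \tag{2}$$

Suppose that $J$ contains $vc\in X$ and $vc'\in X'$. Then $v$ is a gate whose two $F$-edges belong to $\mathcal C$ and $\mathcal C'$. It lies in no third free cluster and on no edge of $F_0$, so it has degree two in $F'$. Hence $J$ is a cycle. In $\Delta\cup X$, the vertex $v$ has only one neighbor, so a biclique $S\in\mathcal C$ containing $vc$ induces a claw centered at $c$. By (2), $N_{F'}[c]=S$, and likewise $N_{F'}[c']=S'\in\mathcal C'$. The cycle $J$ gives $S$ and $S'$ a common vertex besides $v$. Since $v$ has no $\Delta$-edge, they are linked, a contradiction.

The only other possibility is that $J$ is a 4-cycle $abb'a'$ with $ab\in X$, $a'b'\in X'$ and $aa',bb'\in F_0$. Let $S\in\mathcal C$ contain $ab$. By (2), it induces a 4-cycle $abb_1a_1$ in $\Delta\cup X$. Condition ii) applies to $a$ and $b$, so $aa_1,bb_1\in\Delta$. Thus $a,b$ are not gates, and $aa',bb'\in\Delta$.

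The true graph $F[S]$ contains the disjoint edges $aa_1,bb_1$, so it too is a 4-cycle. It has a loose edge $a\beta$ with $\beta\in\{b,b_1\}\subseteq N_\Delta[b]$. Likewise $L_{\mathcal C'}$ has an edge $a'\beta'$ with $\beta'\in N_\Delta[b']$. The sets $N_\Delta[b]$ and $N_\Delta[b']$ are cliques of $\Delta$ containing $bb'$, so they coincide. Because $a\beta$ and $a'\beta'$ are loose and $aa'\in\Delta$, the vertices $a,\beta,\beta',a'$ are distinct and induce a 4-cycle of $F$. This biclique shares a loose edge with both clusters, a contradiction. ∎

### D. Main Result

**Theorem 1.** *There is a polynomial-time algorithm that finds a realization of a given family of 4-sets or reports that none exists. In particular, it recovers every graph determined by its traces of size four.*

*Proof:* For each component of $\mathcal T$, generate the graphs of Lemma 4. Also attempt the construction of Lemma 7, taking any admissible candidate for each free cluster. Check each resulting graph. If a realization exists, one of them passes. ∎

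## IV. HARDNESS OF RECONSTRUCTION WHEN $k=5$

Our reductions force the missing $k$-sets to be closed neighborhoods in $F$, leaving only their centers to be chosen. This resembles the star system problem of recognizing the family of all closed neighborhoods of a graph, which Lalonde proved NP-complete [9] (see also [10]). Here every set must have size $k$, some vertices are not centers, and every other $k$-set must be a trace.

### A. Preliminaries

Let $|V|>k\ge5$. Fix a family of $k$-sets called *blocks*, any two of which share at most $k-2$ vertices, and let $\mathcal T$ consist of all other $k$-sets. Call $G$ a *solution* if $\mathcal T_k(G)=\mathcal T$ or $\mathcal S_k(G)=\mathcal T$. A *center* of a block $S$ is a vertex $c$ with $N[c]=S$.

**Lemma 8.** *Every solution has the following properties.*

i) *Centers have degree $k-1$, and all other vertices have degree at most $k-2$.*

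ii) *Each vertex of a block has a neighbor in that block. If it has exactly one, that neighbor is a center of the block.*

iii) *If two blocks share exactly one vertex, it is a center of neither.*

iv) *If $c,c'$ are centers of different blocks $S,S'$, then $c\ne c'$, and $c\in S'$ if and only if $c'\in S$.*

*Proof:* A vertex together with any $k-1$ of its neighbors is disconnected in $G$, and so forms a block. No two blocks share $k-1$ vertices, which gives i).

If $\mathcal S_k(G)=\mathcal T$, then ii) holds because each block is spanned by a complete bipartite subgraph of $F$. Suppose instead that $\mathcal T_k(G)=\mathcal T$, and let $x$ have at most one neighbor in a block $S\ni x$. Replacing $x$ by a vertex outside $S$ gives a trace, so $S\setminus\{x\}$ is partitioned into one or two paths of $G$. If $x$ were $G$-adjacent to an end of each, $S$ would be a trace. Hence one path is a single vertex $c$, the unique neighbor of $x$ in $S$. The other path forms with $x$ a cycle of $G$ spanning $S\setminus\{c\}$. As $S$ is not a trace, $c$ has no $G$-neighbor on this cycle, so $c$ is a center of $S$.

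Part iii) follows from ii), and iv) follows from the symmetry of adjacency. ∎

**Lemma 9.** *Choose distinct vertices $c(S)\in S$, one per block, such that $c(S)\in S'$ if and only if $c(S')\in S$. Suppose that every unchosen vertex lies in at most $k-2$ blocks. Form $F$ by joining each $c(S)$ to the rest of $S$. Then $N[c(S)]=S$. If, in addition, $F$ contains no $K_{s,k-s}$ with $2\le s\le k-2$ and every triangle has weight less than $k-2$, then $\mathcal T_k(G)=\mathcal S_k(G)=\mathcal T$.*

*Proof:* The symmetry condition gives $N[c(S)]=S$, and unchosen vertices have degree at most $k-2$. So the $k$-sets spanned by a star are exactly the blocks. No other complete bipartite graph spans a $k$-set. Now apply Lemma 1. ∎

### B. Main Result

**Theorem 2.** *It is NP-complete to decide whether a family of 5-sets equals $\mathcal T_5(G)$ for some $G$. The same holds for $\mathcal S_5(G)$.*

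*Proof:* In positive 1-in-3 SAT, each clause lists three variables, exactly one of which must be true. The problem is NP-complete when each clause has three distinct variables and each variable occurs in exactly three clauses; this is the restricted exact cover problem of [11]. Taking two disjoint copies, we may assume that the variables can be grouped into pairs.

*Construction.* For each variable create the blocks

$$W=\{t,g_1,g_2,a,b\},\qquad W'=\{t',g_3,a,b,e\}.$$

All vertices are new, except that paired variables share $e$. Assign the *ports* $\{t,g_1\}$, $\{t,g_2\}$, $\{t',g_3\}$ to the three occurrences of the variable.

For a clause with ports $P_1,P_2,P_3$, create vertices $o,x_1,x_2,x_3$ and $y_{ij}$ for $i\ne j$. With $\{i,j,l\}=\{1,2,3\}$, create the six blocks

$$A_i=\{o,x_j,x_l,y_{ij},y_{il}\},\qquad B_i=\{x_i,y_{ji},y_{li}\}\cup P_i.$$

Thus $A_i\cap A_j=\{o,x_l\}$ and $A_i\cap B_j=\{x_j,y_{ij}\}$. Any two blocks share at most two vertices. The vertices of types $o,x_i,t$ lie in three blocks, and all others lie in two. No two vertices lie in the same three blocks.

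*In a solution, every block has a center.* Suppose that $S$ has none. By Lemma 8, $F[S]$ has minimum degree at least two. So no vertex of $S$ is a center of another block, as that block would share three vertices with $S$. Also $G[S]$ has maximum degree at most two. If it were connected it would have a spanning path, so it is disconnected. A vertex $h$ in its smallest component has three $F$-neighbors in $S$, and hence none outside. In another block containing $h$, it therefore has at most one neighbor, and that neighbor lies in $S$. By Lemma 8 ii), this neighbor exists and is a center, a contradiction.

*From a solution to an assignment.* Fix a center $c(S)$ of each block. If two blocks share exactly two vertices, then either these are their two centers or neither center is among them. Call a port *on* in the first case.

We have $c(W')\ne e$ by Lemma 8 iii). Also $c(W)\ne g_1,g_2$, since otherwise $t$ would be the center of one of two $B$-blocks that share only $t$. So either $\{c(W),c(W')\}=\{a,b\}$ and all three ports are off, or $c(W)=t$, $c(W')\in\{t',g_3\}$ and all three are on. Make the variable true in the latter case.

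Consider a clause. If $c(A_i)=y_{ij}$, then $c(B_j)=x_j$, and so $c(A_l)=y_{lj}$. It follows that $c(A_j)\notin A_i\cup A_l$, so $c(A_j)$ is $y_{ji}$ or $y_{jl}$. The same implication then gives $c(A_l)=y_{li}$ or $c(A_i)=y_{il}$, a contradiction. Hence the centers of the $A$-blocks lie in $\{o,x_1,x_2,x_3\}$.

Since $c(A_i)=x_j$ forces $c(A_l)=o$, one of these centers is $o$. Calling its index $i$, the intersections force

$$c(A_i)=o,\quad c(A_j)=x_l,\quad c(A_l)=x_j,\quad c(B_j)=y_{lj},\quad c(B_l)=y_{jl},\quad c(B_i)\in P_i. \tag{3}$$

Exactly one port is on, so the clause is satisfied.

*From an assignment to a solution.* Choose $(c(W),c(W'))=(t,t')$ for true variables and $(a,b)$ for false ones. In a clause whose $i$th variable is true, use (3), taking $c(B_i)$ to be the $g$-vertex of $P_i$. The chosen vertices are distinct, and each intersection of two blocks contains both of their chosen vertices or neither. Form $F$ as in Lemma 9.

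Every edge contains a center. A triangle would therefore contain two centers whose blocks share three vertices, so $F$ is triangle-free. Suppose that two vertices have three common neighbors. If both are centers, their blocks share three vertices. Otherwise the common neighbors are centers, and the two vertices lie in three common blocks. Both cases are impossible, so $F$ has no $K_{2,3}$, and Lemma 9 applies. ∎

## V. HARDNESS OF UNIQUE RECONSTRUCTION WHEN $k\ge6$

The graphs above have vertices of small degree, between which edges can be added unnoticed. For $k\ge6$ we give a construction that leaves no such freedom. It stores truth values by exchanging paired vertices, in the spirit of Lubiw's automorphism gadgets [12].

### A. Construction

We again use positive 1-in-3 SAT, now with no bound on occurrences and with repeated variables in a clause counted with multiplicity. Any Boolean formula can be translated to this form without changing its number of satisfying assignments, as follows. The clause $(t,f,f)$ makes $f$ false, and $(x,\bar x,f)$ defines a negation. The clauses $(z,u,\bar x)$, $(z,v,\bar y)$, $(u,v,w)$ force $z=x\wedge y$ and determine $u,v,w$. Finally $(z,f,f)$ makes the output $z$ true. We write every clause twice, so that each variable occurs at least twice.

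For each clause create three vertices $a_1,a_2,a_3$, called *selectors*. Also create $k-3$ abstract nodes, called *teeth*: $k-5$ of type 1, one of type 2 and one of type 3. A tooth of type $i$ belongs to the $i$th variable of the clause.

For each variable form a *comb*. This is a tree consisting of a path of *spine* nodes, one for each of the variable's teeth, with each tooth attached to its own spine node. Spine nodes have degree two or three in the comb. For each node $u$ create two *node vertices* $u^0,u^1$ and two sets

$$S_u^\varepsilon=\{u^0,u^1\}\cup\{w^\varepsilon: uw\text{ is an edge of the comb}\},\qquad\varepsilon=0,1.$$

If $u$ is a tooth of type $i$, add the selector $a_i$ of its clause to $S_u^1$, and the other two selectors to $S_u^0$. These sets have at most five elements. Pad each to size $k$ with new vertices, called *pins*, to obtain the *node blocks*. For each clause add the block

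$$Q=\{a_1,a_2,a_3\}\cup\{u^1:u\text{ is a tooth of the clause}\}.$$

Now take $m=(k-1)^{k-3}$ disjoint copies of this system, indexed by the grid $\{1,\dots,k-1\}^{k-3}$. For each original pin and each axis-parallel line of the grid, add a *guard block*. It consists of the $k-1$ copies of that pin along the line and one new vertex.

Any two blocks share at most three vertices, and two node blocks share at most two. Each pin lies in exactly $k-2$ blocks, which pairwise share only that pin.

### B. Counting the Solutions

**Lemma 10.** *If the instance has $r$ satisfying assignments, then there are exactly $r^m$ solutions, and each satisfies $\mathcal T_k(G)=\mathcal S_k(G)=\mathcal T$.*

*Proof:* We first show that a solution encodes a satisfying assignment in each copy and is determined by these assignments.

*Pins.* By Lemma 8, a pin is not a center and has a neighbor in each of its $k-2$ blocks. It therefore has exactly one in each. Hence every node block and guard block has a center, and the center of a guard block is its new vertex.

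*Variables.* Let $u$ be a tooth of type $i$, and let $w$ be a tooth of another type in the same clause. Then $S_u^1\cap S_w^0=\{a_i\}$, so no selector is a center of a node block. Next let $w$ be a spine node with two neighbors $u,u'$ in its comb. Then $S_u^\varepsilon\cap S_{u'}^\varepsilon=\{w^\varepsilon\}$, so $w^\varepsilon$ is not a center of $S_u^\varepsilon$.

It follows that the two blocks of a tooth $u$ have centers $u^0,u^1$ in some order. These vertices cannot be centers of other blocks, so the same conclusion holds for spine nodes. Call $u$ *true* if the center of $S_u^\varepsilon$ is $u^\varepsilon$, and *false* if it is $u^{1-\varepsilon}$. By Lemma 8 iv), neighboring nodes of a comb agree. This assigns a value to each variable.

*Clauses.* Each selector is adjacent to exactly one vertex of each tooth of its clause. Let $u$ be a tooth of type $i$. If $u$ is true, the only neighbor of $u^1$ in $Q$ is $a_i$. If $u$ is false, the neighbors of $u^1$ in $Q$ are the other two selectors, and $a_i$ is adjacent to $u^0\notin Q$. In this case $a_i$ is not a center, since $Q$ is the only block that contains it and meets two teeth. Having $k-3$ neighbors in teeth, $a_i$ is then adjacent to at most one other selector.

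Suppose that all three variables are false. The selectors span at most one edge of $F$, so they lie on a three-vertex path of $G$. An end $a_i$ of this path is $G$-adjacent to $u^1$ for a tooth $u$ of type $i$. The tooth vertices in $Q$ form a clique of $G$. Thus $Q$ is a trace, a contradiction.

So some variable, say the $i$th, is true. By Lemma 8 ii), $a_i$ is a center of $Q$. It is then adjacent to $w^1$ for every tooth $w$ of the clause, which makes the other two variables false. Each vertex is now either a center or adjacent to the centers of $k-2$ blocks. By Lemma 8 i), $F$ has no edges other than those joining centers to their blocks.

*The converse.* Choose a satisfying assignment in each copy, and choose centers as just described. They satisfy the symmetry condition of Lemma 9. In particular, if $a_i$ is chosen for $Q$, then the node blocks containing $a_i$ are exactly those whose centers lie in $Q$. Each unchosen vertex lies in $k-2$ blocks. It remains to check the two conditions on $F$.

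The neighbors of a pin are centers of blocks that share only that pin. So pins lie on no triangle or 4-cycle, and neither do guard centers, whose neighbors are pins. We may ignore both. Common neighbors of the remaining vertices are bounded as follows.

- Two node vertices have at most two, and none if they are adjacent, since their blocks share at most two vertices.
- A selector and a node vertex have at most three, since a node vertex is adjacent to at most one tooth vertex and two selectors.
- Two selectors of one clause have at most $k-4$: the third selector, and one vertex in each tooth of the third type. Selectors of different clauses have none.

These bounds exclude $K_{2,k-2}$. Each side of a $K_{3,3}$ would contain at most one node vertex, which would put four selectors in one clause. Hence there is no $K_{s,k-s}$ with $2\le s\le k-2$.

The selectors of a clause induce a path, so every triangle consists of two selectors $a,a'$ and a tooth vertex $w$. Here $t(aa')\le k-5$ and $t(aw)=t(a'w)=1$. The weight is at most $k-3$, and Lemma 9 applies. Different tuples of assignments give different graphs, which proves the count. ∎

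### C. Main Result

**Theorem 3.** *Fix $k\ge6$. The following statements hold, and remain true with $\mathcal S_k$ in place of $\mathcal T_k$.*

i) *Deciding whether a family of $k$-sets equals $\mathcal T_k(G)$ for some $G$ is NP-complete.*

ii) *Deciding whether a given graph $G$ is determined by $\mathcal T_k(G)$ is coNP-complete.*

iii) *If a polynomial-time algorithm recovers $G$ from $\mathcal T_k(G)$ whenever $G$ is determined by it, then NP = RP.*

*Proof:* The construction has polynomial size, so Lemma 10 gives i).

For ii), a second realization certifies that $G$ is not determined. Given a formula $\varphi(x_1,\dots,x_q)$, apply the construction to

$$(s\wedge\varphi)\ \vee\ (\neg s\wedge\neg x_1\wedge\dots\wedge\neg x_q).$$

The all-false assignment, used in every copy, yields an explicit solution $G$. By Lemma 10, it is the only solution exactly when $\varphi$ is unsatisfiable.

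For iii), apply the construction to a formula with at most one satisfying assignment. Run the algorithm for its allotted time and check the output. By Lemma 10, the check succeeds exactly when the formula is satisfiable. Valiant and Vazirani [13] proved that deciding satisfiability in polynomial time under this promise implies NP = RP. ∎

The same run-and-check argument shows that, for every fixed $k\ge5$, finding a realization is NP-hard even when one is known to exist.

## VI. DISCUSSION

Together with the case $k=3$ from [3], Theorems 1–3 settle the complexity of finding a graph with prescribed traces for every fixed trace size. Two related cases remain open here. We do not know whether recovery is hard for $k=5$ under the promise of uniqueness. We also do not settle reconstruction from connected 4-sets, because our algorithm relies on traces revealing the independent triples of $G$. Finally, the hard graphs are very dense, with complements of maximum degree $k-1$. It would be useful to know whether hardness persists for sparse networks.
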